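# Adaptive Restart for Accelerated Gradient Schemes Using Only Gradient Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Donoghue and Candès argued, for quadratic objectives, that adaptive restart reaches accuracy $\epsilon$ in $\mathcal O(\sqrt{L/\mu}\log(1/\epsilon))$ iterations without knowledge of $\mu$. Their restart tests are unaffected when the objective is composed with an increasing function, but the scheme being restarted is not. We give a restart scheme that sees only the directions of gradients. It uses no function parameters, no function values and no gradient lengths. We prove that it attains the optimal linear rate, up to an absolute constant, on every increasing transformation of a smooth convex function with quadratic growth. The objective itself need not be convex or smooth, and the rate is governed by the best condition number over all its transformations. The same scheme attains the optimal rates under Hölder smoothness and growth, and it can be run from comparisons of function values alone. The main idea is to choose each step length so that the quantity in the gradient restart test equals a prescribed negative number.

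## 1 Introduction

Nesterov's accelerated schemes [2] minimize a smooth, strongly convex function with condition number $\kappa=L/\mu$ in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations. In high dimension no first-order method has a better order of complexity [3]. To obtain this rate one tunes the momentum, or the restart interval, to $\mu$. O'Donoghue and Candès [1] proposed to restart instead when the objective increases or when the last step makes an acute angle with the gradient. Their main result is a heuristic analysis, for quadratics with $L$ known, indicating that either test recovers the optimal rate.

Later work has shown the limits of these tests. The gradient test preserves the $\mathcal O(1/k^2)$ rate in one dimension [6] and gives an unaccelerated linear rate under strong convexity [4], but on some smooth strongly convex functions it never fires [5]. Other restart rules have rigorous accelerated guarantees with $\mu$ unknown [7, 8, 9, 10, 11], including when $L$ is also unknown [12]. The most general results we know are those of Wu and Grimmer [13] and of Jiang, Tang and Zhang [14]. They adapt to unknown growth and smoothness, with the rates of Nemirovskii and Nesterov [15] as the benchmark. All of these methods use the lengths of gradients or the numerical values of the objective, and their guarantees depend on the parameters of the objective as it is presented.

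The two tests of [1] use less. Each reads a single sign, which does not change if $f$ is replaced by $f^2$, $\log(1+f)$ or any other increasing function of $f\ge0$. In this paper we show that the whole scheme can share this invariance at no cost in the order of convergence. From unit gradient directions alone we obtain the complexity $\mathcal O(\sqrt\kappa\log(1/\epsilon))$, where $\kappa$ is the condition number of any convex function with the same sublevel sets as the objective. This number can be arbitrarily smaller than the condition number of the objective. It can also be finite when the objective is nonconvex or nonsmooth, or has a degenerate minimum.

Invariant methods have a long history. Normalized gradient descent uses only directions but is not accelerated [16, 17, 18]. Cutting-plane methods use only directions but have dimension-dependent complexity. Conjugate gradient methods have been adapted to transformed quadratics [19]. Among comparison-based methods, those of [20, 21] have complexity at least linear in $\kappa$. Lobanov, Gasnikov and Krasnov [22] give an accelerated coordinate method that uses line searches and takes $\mu$ as input. We are not aware of an earlier dimension-free accelerated rate from gradient directions alone for general smooth convex functions, even with known parameters.

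**Smooth optimization up to an increasing transformation.** We consider minimizing $f=\phi\circ h$ over $\mathbf R^n$. Here $\phi$ is strictly increasing, and $h$ is convex and differentiable with a nonempty set of minimizers $X^\star$. Neither $\phi$ nor $h$ is known. We call $h$ a *representative* of $f$. Norms are Euclidean, $B(w,R)$ is a closed ball, and
$$\Delta(x)=h(x)-\min h,\qquad d(x)=\operatorname{dist}(x,X^\star).$$
The starting point is $w^0\notin X^\star$, and we write $\Delta_0=\Delta(w^0)$ and $d_0=d(w^0)$. We assume that for some $L,\mu>0$, $s\in(1,2]$ and $p\ge s$,
$$\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|^{s-1}\quad\text{for all }x,y,\tag{1}$$
$$\Delta(x)\ge(\mu/p)\,d(x)^p\quad\text{whenever }\Delta(x)\le\Delta_0.\tag{2}$$
The setting of [1] is the case where $\phi$ is the identity, $s=p=2$, and $X^\star$ is a single point.

A *query* at $y\notin X^\star$ returns
$$\nu(y)=\nabla h(y)/\|\nabla h(y)\|.$$
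This is the outer unit normal to the sublevel set of $f$ at $y$, so it does not depend on the representative. It equals $\nabla f(y)/\|\nabla f(y)\|$ whenever $\phi'(h(y))$ exists and is positive. A query at a minimizer reports that fact, and we then stop and return that point.

## 2 Accelerated methods

With constant momentum $\beta$, Nesterov's scheme for an $L$-smooth function $h$ is
$$x^{k+1}=y^k-(1/L)\nabla h(y^k),\qquad y^{k+1}=x^{k+1}+\beta(x^{k+1}-x^k).$$
The gradient test of [1] calls for a restart when $(y^k-x^{k+1})^T(x^{k+1}-x^k)$ is positive.

### 2.1 Robustness to the length of the gradient

The step length $\|\nabla h(y^k)\|/L$ is not available to us. We fix $r>0$ and step along $-\nu(y^k)$ by the unique positive length for which
$$(y^k-x^{k+1})^T(x^{k+1}-x^k)=-r^2.\tag{3}$$

A *run* of the resulting scheme has a center $w$, a radius $R>0$ and an integer $N\ge8$. These determine
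$$\beta=1-\frac1N,\qquad T=2^{16}N,\qquad \rho=\frac RN,\qquad r=\frac{\rho}{4\sqrt T}=2^{-10}RN^{-3/2}.\tag{4}$$

**Algorithm 1** (one run). Given $(w,R,N)$, set $x^0=y^0=z^0=w$. For $k=0,\dots,T-1$:

1. $u^k=\nu(y^k)$ and $\tau_k=(u^k)^T(y^k-x^k)$.
2. $b_k=\big(\tau_k+\sqrt{\tau_k^2+4r^2}\big)/2$.
3. $x^{k+1}=y^k-b_ku^k$.
4. $y^{k+1}=x^{k+1}+\beta(x^{k+1}-x^k)$.
5. $z^{k+1}=x^k+N(x^{k+1}-x^k)$. If $\|z^{k+1}-w\|>R$, stop: the run *escapes*.

If the run does not escape, it *completes*. It then forms $\bar x=\frac1T\sum_{k=1}^Tx^k$ and returns the point $w^+$ defined next.

**Keeping the objective monotone.** Put $v=\bar x-w$. If $\nu(\bar x)^Tv\le0$, set $w^+=\bar x$. Otherwise bisect the segment $[a,a']=[w,\bar x]$: its midpoint $m$ replaces $a$ if $\nu(m)^Tv\le0$, and replaces $a'$ if not. Stop when $\|a-a'\|\le r$ and set $w^+=a$.

**Interpretation.** Step 2 solves $b_k(b_k-\tau_k)=r^2$, which is (3). When the momentum points steeply uphill, $\tau_k\gg r$, we have $b_k\approx\tau_k$. The step then cancels the uphill component of the momentum and keeps the rest, so it acts as a restart in one direction. When the momentum points steeply downhill, $b_k\approx r^2/|\tau_k|$ is small and the iterates coast.

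## 3 Restarting

### 3.1 Fixed restart

Suppose that $s=p=2$ and that $\kappa=L/\mu$ and $d_0$ are known. We can then fix $N>64\sqrt\kappa$, start with $R=Nd_0$, and after each run replace $w$ by $w^+$ and $R$ by $R/2$. Lemmas 2 and 3 below show that no run escapes and that $\Delta(w)\le LR^2/(2N^2)$ throughout. With $N$ of order $\sqrt\kappa$, this bound falls by a factor of four every $\mathcal O(\sqrt\kappa)$ queries.

### 3.2 Adaptive restart

Without this knowledge we must find both $N$ and $R$, and we cannot observe a decrease in the objective or in the norm of its gradient. We use escapes as the only signal.

**Algorithm 2** (adaptive restart). Given $w=w^0$ and any $R=R_0>0$, set $N=8$.

0. While $\nu(w-r\nu(w))^T\nu(w)>1/2$, with $r$ given by (4), double $R$.

Then repeat the following *stage*.

1. While the run $(w,R,N)$ completes, set $w=w^+$ and halve $R$.
2. Double $R$ and carry out the run $(w,R,N)$. Repeat this step until a run completes.
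3. Set $w=w^+$ and double $N$.

The output at any time is the current center $w$. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 1.** *Let $f$ have a representative satisfying (1) and (2) with $s=p=2$, and let $\kappa=L/\mu$. Along Algorithm 2 the value $f(w)$ never increases. For every $\epsilon\in(0,1)$, we have $\Delta(w)\le\epsilon\Delta_0$, and hence $d(w)^2\le\epsilon\kappa d_0^2$, after at most*
$$C\sqrt\kappa\,\log(2/\epsilon)+C\,|\log(R_0/d_0)|$$
*queries.*

The iterates do not depend on the representative, so the bound holds for all representatives simultaneously. Its first term has the optimal order even among methods that know $\phi$, $L$ and $\mu$ and receive full gradients [3]. The second term pays for finding a unit of length, which directions do not supply. It is not multiplied by $\sqrt\kappa$.

Theorem 1 is the case $s=p=2$ of the next result.

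**Theorem 2.** *Let $f$ have a representative satisfying (1) and (2). Along Algorithm 2 the value $f(w)$ never increases. For every $\epsilon\in(0,1)$, we have $\Delta(w)\le\Delta_\epsilon:=\epsilon\Delta_0$ after at most*
$$C\left(\frac{L}{\mu^{s/p}\,\Delta_\epsilon^{\,1-s/p}}\right)^{\frac2{3s-2}}\left(\frac1{s-1}+\min\Big\{\log\frac1\epsilon,\ \frac1{p-s}\Big\}\right)+C\,\Big|\log\frac{R_0}{d_0}\Big|$$
*queries, where $1/0=\infty$. If (2) is replaced by the assumption that $d(x)\le\bar D$ whenever $\Delta(x)\le\Delta_0$, the same holds with first term $\frac{C}{s-1}(L\bar D^s/\Delta_\epsilon)^{2/(3s-2)}$.*

For fixed $s$ and $p$, these are the optimal orders obtained with known parameters and full gradients in [15]; see also [9]. For $s=2$, the last statement is the $\mathcal O(1/k^2)$ rate.

## 4 Analysis

We first prove an inequality for one step, then determine what the outcome of a run certifies, and finally count runs.

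Several ingredients come from earlier work. The potential function is the usual one for Nesterov's scheme. We treat Hölder smoothness as inexact Lipschitz smoothness, as in [23]. Measuring the optimality gap over a ball follows the normalized duality gap of [24], and distance traveled is used as a tuning signal in [25, 26]. The new ingredient is the step rule (3), which eliminates the gradient length from the one-step inequality.

For use in §4.5 we allow inexact directions. In step 1 of Algorithm 1 and step 0 of Algorithm 2, each $\nu(y)$ may be replaced by a unit vector $u$ with
$$\|u-\nu(y)\|\le\zeta:=\frac1{480T}=\frac{r^2}{30\rho^2}.\tag{5}$$

### 4.1 The iterates of a run

Steps 3–5 of Algorithm 1 give
$$y^k=\beta x^k+\tfrac1Nz^k,\qquad z^{k+1}=z^k-Nb_ku^k,\qquad x^{k+1}=\beta x^k+\tfrac1Nz^{k+1}.\tag{6}$$
If iteration $k$ is carried out, then $z^0,\dots,z^k\in B(w,R)$, and so $x^k,y^k\in B(w,R)$. Consequently
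$$\|y^k-x^k\|\le2\rho,\qquad 0<b_k\le|\tau_k|+r\le3\rho.\tag{7}$$
If the run completes, then $x^T$ and $\bar x$ also lie in $B(w,R)$.

Put $M=Lr^{s-2}$. For $t\ge0$ we have $(t/r)^s\le\frac s2(t/r)^2+1-\frac s2$. Thus (1) gives, for all $y$ and $v$,
$$h(y+v)-h(y)-\nabla h(y)^Tv\le\frac Ls\|v\|^s\le\frac M2\big(\|v\|^2+r^2\big).\tag{8}$$

The point returned by a completed run satisfies
$$w^+\in B(w,R),\qquad h(w^+)\le\min\{h(w),\ h(\bar x)+Mr^2\}.\tag{9}$$
To see this, let $m$ lie on the segment $[w,\bar x]$. By convexity, $h(m)\le h(w)$ if $\nu(m)^T(\bar x-w)\le0$, and $h(m)\le h(\bar x)$ otherwise. This proves (9) when $w^+=\bar x$. After bisection it gives $h(a)\le h(w)$ and $h(a')\le h(\bar x)$. Since $\nabla h(a')^T(a-a')\le0$, inequality (8) gives $h(a)\le h(a')+Mr^2$, and (9) follows.

Finding $w^+$ takes at most $1+\lceil\log_2(R/r)\rceil\le T$ queries. Every run therefore costs at most $2T=2^{17}N$ queries.

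### 4.2 Convergence properties

For a comparison point $c\in B(w,2R)$, define
$$H_k=\frac{h(x^k)-h(c)}M,\qquad V_k=H_k+\frac{\|z^k-c\|^2}{N^2}.$$

**Lemma 1.** *If iteration $k$ is carried out and $h(c)\le\min\{h(y^k),h(x^{k+1})\}$, then*
$$V_{k+1}\le V_k+4r^2-2r\sqrt{H_{k+1}/N}.$$

*Proof.* Drop the index $k$ from $x,y,z,u,b,\tau$. Let
$$G=\|\nabla h(y)\|/M>0,\qquad \delta=(h(y)-h(c))/M\ge0.$$
By (8) and (5),
$$H_{k+1}\le\delta-Gb(1-\zeta)+\tfrac12(b^2+r^2).\tag{10}$$
By convexity, (7) and $\|y-c\|\le3R$,
$$\delta\le H_k+G(\tau+2\rho\zeta),\qquad u^T(y-c)\ge\delta/G-3R\zeta.\tag{11}$$
The step rule says that $b-\tau=r^2/b$. Since $b\le3\rho$,
$$b(1-\zeta)-\tau-2\rho\zeta\ \ge\ \frac{r^2}b-5\rho\zeta\ =\ \frac{r^2}b-\frac{r^2}{6\rho}\ \ge\ \frac{r^2}{2b}.$$
Hence
$$H_{k+1}-H_k\le-\frac{Gr^2}{2b}+\tfrac12(b^2+r^2).\tag{12}$$

By (6), $z-c=(N-1)(y-x)+(y-c)$. Using (11), $b\tau=b^2-r^2$ and $6b\rho\zeta\le\frac35r^2$, we obtain
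$$\begin{aligned}\frac{\|z^{k+1}-c\|^2-\|z-c\|^2}{N^2}&=b^2-2\beta b\tau-\frac{2b}Nu^T(y-c)\\&\le b^2-2\beta(b^2-r^2)-\frac{2b\delta}{NG}+\tfrac35r^2.\end{aligned}\tag{13}$$

The unknown $G$ appears once in (12) and once in (13). Whatever its value,
$$\frac{Gr^2}{2b}+\frac{2b\delta}{NG}\ge2r\sqrt{\delta/N}.$$
Add (12) and (13), and note that $2\beta-\frac32\ge\frac14$ because $N\ge8$. This gives
$$V_{k+1}-V_k\le-2r\sqrt{\delta/N}-\tfrac14b^2+\Big(\frac{31}{10}-\frac2N\Big)r^2.$$
Finally, (10) implies $\sqrt{H_{k+1}}\le\sqrt\delta+\sqrt{(b^2+r^2)/2}$. By the inequality of arithmetic and geometric means,
$$2r\sqrt{H_{k+1}/N}\le2r\sqrt{\delta/N}+\tfrac14(b^2+r^2)+\frac{2r^2}N.$$
Adding the last two displays proves the lemma, since $\frac{31}{10}+\frac14\le4$. ∎

In words, a long gradient yields progress in the objective, and a short one yields progress in the distance from $z^k$ to $c$. The rule (3) fixes the product of the two gains.

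### 4.3 Observable quantities

Define the gap over a ball by
$$\Gamma(w,R)=h(w)-\min_{B(w,R)}h.$$
It is nondecreasing in $R$. Convexity of $h$ along segments from $w$ gives
$$\Gamma(w,\lambda R)\le\lambda\,\Gamma(w,R)\qquad\text{for }\lambda\ge1.\tag{14}$$

Put $q=(3s-2)/2\in(\frac12,2]$ and $\Lambda=2^{19-10s}L\in[L/2,512L]$. We call $(w,R,N)$ *admissible* if
$$\Gamma(w,R)\le E(R,N):=\tfrac12M\rho^2=\Lambda R^sN^{-q}.\tag{15}$$
The algorithm cannot evaluate either side of (15). It can observe whether a run escapes, and this is enough to maintain the inequality.

**Lemma 2.** *Let $(w,R,N)$ be admissible.*

*(i) If the run escapes, then $R<8d(w)$.*

*(ii) If the run completes, then $\Gamma(w^+,R)\le E(R,N)/4$.*

*Proof.* Note that $4Tr^2=\rho^2/4$.

(i) Suppose that $d(w)\le R/8$, and let $c$ be the minimizer nearest to $w$. Then $H_0\le\rho^2/2$ by (15), and Lemma 1 applies to every iteration carried out. For every $z^k$ that is computed,
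$$\frac{\|z^k-c\|^2}{N^2}\le V_k\le\Big(\frac12+\frac1{64}+\frac14\Big)\rho^2=\frac{49}{64}\rho^2.$$
So $\|z^k-w\|\le\frac78R+\frac18R=R$, and the run does not escape.

(ii) Let $c$ minimize $h$ over $B(w,2R)$. The points $y^0,\dots,y^{T-1}$ and $x^0,\dots,x^T$ lie in this ball, so Lemma 1 applies to every iteration. By (14) and (15) we have $H_0\le\rho^2$, and so $V_0\le5\rho^2$. Summing Lemma 1 gives
$$0\le H_k\le V_k\le\tfrac{21}4\rho^2,\qquad \frac1T\sum_{k=1}^T\sqrt{H_k}\le\frac{21}4\rho^2\cdot\frac{\sqrt N}{2rT}=\frac{21}{512}\rho,$$
where we used $rT=64\rho\sqrt N$. By convexity,
$$\frac{h(\bar x)-h(c)}M\le\frac1T\sum_{k=1}^TH_k\le\sqrt{\frac{21}4}\cdot\frac{21}{512}\,\rho^2\le\frac{\rho^2}{10}.$$
Now (9) gives $h(w^+)-h(c)\le M(\rho^2/10+r^2)\le M\rho^2/8$. Since $B(w^+,R)\subseteq B(w,2R)$, the claim follows. ∎

We next relate $R$ and $N$ to the true error. Under (2), let $D(t)=(pt/\mu)^{1/p}$. Under the alternative assumption of Theorem 2, let $D(t)=\bar D$. In both cases $D$ is nondecreasing, and $d(w)\le D(\Delta(w))$ whenever $\Delta(w)\le\Delta_0$. Define
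$$K(t)=\big(\Lambda D(t)^s/t\big)^{1/q}.$$
This function is nonincreasing, and it equals $\sqrt\kappa$ when $s=p=2$. By (8) at a minimizer, $\Delta_0\le Ld_0^s\le2\Lambda D(\Delta_0)^s$. Hence $K(\Delta_0)\ge1/4$.

**Lemma 3.** *Let $(w,R,N)$ be admissible, with $0<\Delta:=\Delta(w)\le\Delta_0$.*

*(i) If $R<8d(w)$, then $N\le64K(\Delta)$.*

*(ii) In all cases, $R\ge D(\Delta)\min\{1,N/K(\Delta)\}^{q/(s-1)}$.*

*Proof.* Since $\Delta=\Gamma(w,d(w))$, inequalities (14) and (15) give
$$\Delta\le\Lambda R^sN^{-q}\max\{1,d(w)/R\}.$$
If $R<8d(w)$, the right side is at most
$$8\Lambda R^{s-1}N^{-q}d(w)\le\Lambda\,(8D(\Delta))^sN^{-q}.$$
Thus $N\le8^{s/q}K(\Delta)$, and $s/q\le2$ gives (i).

Part (ii) is immediate if $R\ge D(\Delta)$. Otherwise $\Delta\le\Lambda R^{s-1}N^{-q}D(\Delta)$, which rearranges to $(R/D(\Delta))^{s-1}\ge(N/K(\Delta))^q$. ∎

### 4.4 Convergence with adaptive restart

We now prove Theorem 2, and with it Theorem 1. Monotonicity of $f(w)$ follows from (9).

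**The initial radius.** In step 0, let $u$ be the direction used at $w^0$. Let $w'=w^0-ru$, and let $u'$ be the direction used at $w'$. If $c$ is the minimizer nearest to $w^0$, then
$$0\le\nu(w')^T(w'-c)\le d_0-r\,\nu(w')^Tu.$$
So $u'^Tu\le d_0/r+\zeta$, and the loop ends once $r\ge4d_0$ at the latest. It uses at most $C(1+|\log(R_0/d_0)|)$ queries and ends with a radius $R_1\le\max\{R_0,2^{18}d_0\}$.

When it ends, $\nu(w')^T\nu(w^0)\le\frac12+2\zeta\le\frac35$. Therefore
$$\tfrac45\|\nabla h(w^0)\|\le\|\nabla h(w^0)-\nabla h(w')\|\le Lr^{s-1}.$$
It follows that
$$\Gamma(w^0,R_1)\le R_1\|\nabla h(w^0)\|\le\tfrac54Lr^{s-1}R_1\le\tfrac{\sqrt T}4Lr^{s-1}R_1=E(R_1,8).$$
Thus the first run is admissible.

**Every run is admissible.** After an escape, (14) gives $\Gamma(w,2R)\le2E(R,N)\le E(2R,N)$. After a completed run, the next triple is $(w^+,R/2,N)$ or $(w^+,R,2N)$. Both are admissible by Lemma 2(ii), because $s\le2$ and $q\le2$.

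**The number of runs in a stage.** We count only the runs whose center has $\Delta(w)>\Delta_\epsilon$. Write $K=K(\Delta_\epsilon)$, and consider a stage with parameter $N$ that contains such a run.

For the first stage let $t=\Delta_0$. For a later stage, let $t$ be the value of $\Delta(w)$ at the last escape of the preceding stage. Then $\Delta_\epsilon<t\le\Delta_0$, and $\Delta(w)\le t$ throughout the stage. Moreover,
$$N\le128K(t)\le128K.\tag{16}$$
For the first stage this holds because $K(\Delta_0)\ge1/4$. For later stages it follows from Lemmas 2(i) and 3(i), applied to that escape, where the parameter was $N/2$.

After step 0, the radius increases only by doubling after an escape. Every stage after the first begins with twice the radius of the last escape. By Lemma 2(i), all radii in such a stage are at most $16D(t)$. In the first stage they are at most $16D(t)\max\{1,R_1/d_0\}$.

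By Lemma 3(ii) and (16), all counted runs in the stage have
$$R\ge D(\Delta_\epsilon)\left(\frac N{128K}\right)^{q/(s-1)}.$$
Within a stage the radius is first repeatedly halved and then repeatedly doubled, so each value is used at most twice. The number of counted runs in the stage is therefore at most
$$10+2\log_2\frac{D(t)}{D(\Delta_\epsilon)}+\frac{2q}{s-1}\log_2\frac{128K}N,\tag{17}$$
plus $2\log_2\max\{1,R_1/d_0\}$ in the first stage.

**Summing over stages.** Each run costs at most $2^{17}N$ queries. The values of $N$ are distinct powers of two not exceeding $128K$, so
$$\sum_NN\le256K,\qquad\sum_NN\log_2\frac{128K}N\le128K\sum_{j\ge0}(j+1)2^{-j}=512K.$$
The first and third terms of (17) thus contribute at most $CK/(s-1)$ queries. The extra runs of the first stage have $N=8$, and contribute at most $C(1+|\log(R_0/d_0)|)$.

The middle term of (17) vanishes when $D\equiv\bar D$. Under (2) it equals $\frac2p\log_2(t/\Delta_\epsilon)$, which we bound in two ways.

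- Since $t\le\Delta_0$, it is at most $2\log_2(1/\epsilon)$. Its total contribution is at most $CK\log(1/\epsilon)$.
- If $p>s$, then $K(t)=K\,(\Delta_\epsilon/t)^{(p-s)/(pq)}$. By (16), the term is at most $\frac{2q}{p-s}\log_2(128K/N)$. Its total contribution is at most $CK/(p-s)$.

Additive constants are absorbed because $K\ge1/4$. Finally, $K$ is within an absolute factor of $\big(L\mu^{-s/p}\Delta_\epsilon^{s/p-1}\big)^{1/q}$ under (2), and of $(L\bar D^s/\Delta_\epsilon)^{1/q}$ under the alternative assumption. This proves Theorem 2.

The distance bound in Theorem 1 follows from (2) and $\Delta_0\le Ld_0^2/2$. ∎

### 4.5 Extension to comparisons of function values

The function test of [1] only asks which of two points has the smaller objective value. Such comparisons suffice to run the whole scheme.

**Theorem 3.** *Under the assumptions of Theorem 1, there is a deterministic method that takes only $w^0$ and $R_0$ as input and accesses $f$ only by asking whether $f(x)<f(x')$. For every $\epsilon\in(0,1)$, its output $x$ satisfies $\Delta(x)\le\epsilon\Delta_0$ after at most*
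$$C\,n\log(2n\kappa)\,\Big(\sqrt\kappa\log(2/\epsilon)+\log n+|\log(R_0/d_0)|\Big)$$
*comparisons.*

Gradient directions are estimated from comparisons in [27, 28], and steps 1–3 below follow [28]. We add a check in step 4, so that $L$ need not be known.

*Proof.* Run Algorithm 2, taking $w^+$ to be the better of $w$ and $\bar x$. This choice satisfies (9). The output is the best point among the centers and the points at which a direction has been requested. Maintaining it costs one comparison per point. It remains to supply directions satisfying (5).

Keep a probe length $\eta$, initially $R_0$. Suppose that a direction is requested at $y$, and let $g=\nabla h(y)$ and $\chi=2L\eta$. For $\|v\|\le2$, let $S(v)=-1$ if $f(y+\eta v)<f(y)$, and $S(v)=1$ otherwise. Convexity and smoothness give
$$S(v)=-1\ \Rightarrow\ g^Tv<0,\qquad S(v)=1\ \Rightarrow\ g^Tv\ge-\chi.\tag{18}$$

Let $e_1,\dots,e_n$ be the standard basis and let $m=\lceil\log_2(16n/\zeta)\rceil$. An *attempt* has four steps.

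1. Set $\sigma_i=S(e_i)$. The numbers $\gamma_i=\sigma_ig_i$ satisfy $\gamma_i\ge-\chi$.
2. Start with $j=1$. For $i=2,\dots,n$, replace $j$ by $i$ if $S(\sigma_je_j-\sigma_ie_i)=-1$. Each replacement increases $\gamma_j$, so at the end $\gamma_j\ge\max_i\gamma_i-\chi$.
3. Set $\theta_j=1$. For each $i\ne j$, bisect $[0,1]$ a total of $m$ times. At midpoint $\theta$, keep the lower half if $S(\sigma_ie_i-\theta\sigma_je_j)=-1$ and the upper half otherwise. Let $\theta_i$ be the midpoint of the final interval. Let $u$ be the unit vector along $\sum_i\sigma_i\theta_ie_i$.
4. Accept $u$ if $S(v)=-1$ for all $2n$ vectors $v=-(\zeta/\sqrt n)u\pm(e_i-u_iu)$.

If $u$ is rejected, halve $\eta$ and make a new attempt. The length $\eta$ is never increased.

*An accepted vector satisfies (5).* By (18), acceptance gives $|g_i-u_i\,g^Tu|<(\zeta/\sqrt n)\,g^Tu$ for every $i$. So $g^Tu>0$ and $\|g-(g^Tu)u\|<\zeta\,g^Tu$. The angle between $u$ and $g$ is therefore less than $\zeta$.

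*An attempt succeeds if $\chi\le\zeta\|g\|/(16n)$.* In this case $\gamma_j\ge\|g\|/\sqrt n-\chi>0$. By (18), each bisection interval $[\theta',\theta'']$ in step 3 satisfies
$$\theta'\gamma_j-\chi\le\gamma_i\le\theta''\gamma_j+\chi.$$
Hence $|\gamma_i-\theta_i\gamma_j|\le2^{-m}\|g\|+\chi$. After normalization,
$$\|u-\nu(y)\|\le2\sqrt n\,\big(2^{-m}+\chi/\|g\|\big)\le\frac\zeta{4\sqrt n}.$$
This gives $g^Tu\ge\frac34\|g\|$ and $\|g-(g^Tu)u\|\le\zeta\|g\|/(4\sqrt n)$. Every vector $v$ in step 4 then has $g^Tv\le-\zeta\|g\|/(2\sqrt n)<-\chi$, and (18) forces $S(v)=-1$.

We count comparisons while the output has error greater than $\Delta_\epsilon=\epsilon\Delta_0$. During this time the number of direction requests obeys the bound of Theorem 1. Also $N\le128\sqrt\kappa$ by (16), so $1/\zeta\le C\sqrt\kappa$ and each attempt uses at most $Cn\log(2n\kappa)$ comparisons.

Each requested point $y$ has $\Delta(y)>\Delta_\epsilon$. Let $c$ be its nearest minimizer, and let $y'\in[c,y]$ have $\Delta(y')=\Delta_\epsilon$. Then $d(y')=\|y'-c\|$. Convexity and (2) give
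$$\|g\|\ge\frac{\Delta(y)}{\|y-c\|}\ge\frac{\Delta_\epsilon}{\|y'-c\|}\ge\sqrt{\mu\Delta_\epsilon/2}\ge\tfrac12\mu d_0\sqrt\epsilon.$$
So no attempt fails once $\eta\le d_0\sqrt\epsilon/(Cn\kappa^{3/2})$. The total number of failed attempts is therefore at most $C(\log(2n\kappa/\epsilon)+|\log(R_0/d_0)|)$. Adding the successful attempts and multiplying by the cost of one attempt proves the theorem. ∎

## 5 Examples

We give three examples of what the invariance provides. In none of them is the transformation supplied to the algorithm.

### 5.1 A smooth, strongly convex objective

Let $h(x)=\frac12x^TAx$, where $A$ is positive definite with condition number $\kappa_A$. For $\theta>0$ let
$$f=h+\theta\,\big(\max\{\sqrt h-1,0\}\big)^2.$$
This function is smooth and strongly convex. It equals $h$ near the origin and is asymptotic to $(1+\theta)h$ at infinity, so its condition number is at least $(1+\theta)\kappa_A$. A guarantee stated in terms of that number deteriorates like $\sqrt\theta$.

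Here $\phi$ is convex with $\phi(0)=0$, so relative accuracy $\epsilon$ in $h$ implies relative accuracy $\epsilon$ in $f$. The leading term in Theorem 1 is $\mathcal O(\sqrt{\kappa_A}\log(2/\epsilon))$, uniformly in $\theta$.

### 5.2 Degenerate and nonsmooth minima

Let $Ax=a$ be a consistent system of $m$ equations, and let $\ell>2$. The objective $\|Ax-a\|_\ell^\ell$ has neither quadratic growth nor a globally Lipschitz gradient. The objective $\|Ax-a\|_\ell$ is not differentiable at its minimizers.

Both have the representative $h=\frac12\|Ax-a\|_\ell^2$. It satisfies (1) and (2) with $s=p=2$,
$$L=(\ell-1)\sigma_{\max}^2,\qquad\mu=m^{2/\ell-1}\sigma_{\min}^2,$$
where $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme nonzero singular values of $A$. Theorem 1 gives accelerated linear convergence for both objectives.

### 5.3 Nonconvex objectives and rescaled gradients

Let $h\ge0$ be smooth and convex with quadratic growth. The objectives $\log(1+h)$ and $-e^{-h}$ are in general nonconvex, and Theorem 1 applies to them with the condition number of $h$. It also applies if each gradient is multiplied by an arbitrary positive factor before the algorithm sees it, as happens under norm clipping. The factors may be chosen adversarially.

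## 6 Summary

We have shown that adaptive restart can recover the optimal linear rate from gradient directions alone, with no function parameters and no extra logarithmic factor. The guarantee extends from smooth convex functions with quadratic growth to all their increasing transformations, and holds with the best condition number among them. The same scheme is optimal in order under Hölder smoothness and growth, and it remains accelerated when only comparisons are available.

The results concern Algorithm 2, and not the two original heuristics of [1]. The absolute constants are large and were chosen to keep the proofs short, so we make no claim about practical performance. Constrained and composite problems, and representatives with $s=1$, are not covered.
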